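# The exact signal boundary for selecting covariates on a hierarchical tree

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qiao, Lian and Xie (2016) proved that an elastic net weighted by hierarchical scores is model selection consistent between and within groups. They assume an irrepresentable condition and a signal condition that gains nothing from the tree. We first prove their conclusion, for the same estimator, under weaker hypotheses. We then attach a *branch score* to sets of covariates and use it to build a polynomial-time estimator. This estimator keeps the hierarchical grouping inequality and is consistent at every level of an arbitrary tree, with a restricted eigenvalue condition in place of the irrepresentable condition. For regular trees of any depth and nearly isometric designs, its signal condition is *optimal, including the constant*: below it, the worst-case success probability of every method tends to zero. With two levels this gives the exact selection boundary for double sparse regression, where only rates were known.

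**Keywords and phrases:** Double sparsity, exact recovery, hierarchical covariate tree, hierarchical elastic net, minimax boundary.

## 1. Introduction

We study the linear model

$$\mathbf y=\mathbf X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),\tag{1.1}$$

in which the $n\times p$ matrix $\mathbf X$ is fixed and $\beta^0$ has $q$ nonzero entries. The covariates form terminal groups $G_1,\dots,G_K$, which are the terminal nodes of a known tree. Building on Zou and Hastie (2005) and Jia and Yu (2010), Qiao, Lian and Xie (2016), hereafter QLX, turn the tree into scores $s_k\in(0,1]$. Their Group Hierarchical Enet (GHEnet) estimator minimizes

$$\|\mathbf y-\mathbf X\beta\|_2^2+\sum_{k=1}^K\frac{\lambda_1\|\beta_{G_k}\|_2+\lambda_2\|\beta_{G_k}\|_1+\mu\|\beta_{G_k}\|_2^2}{s_k},\tag{1.2}$$

where $\mu\ge0$ is their $\lambda_1\delta$. Their main result, Theorem 3.3, gives sign consistency under an irrepresentable condition called GHEIC. For an orthogonal design it requires every nonzero coefficient to be much larger than $\sigma\sqrt{\log(p-q)/n}$, just as if there were no tree.

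Without structure, the exact boundary in the sequence model is $\sqrt{2\log(p-q)}+\sqrt{2\log q}$ noise units (Butucea et al., 2018). See Ndaoud (2020) for regression and Butucea et al. (2023) for the selection of whole groups. For selection both between and within groups, the closest work is Liu et al. (2025), who obtain sufficient and necessary rates for two levels. Zhang, Liu and Yang (2026) prove consistency of a combinatorial code-length criterion under strong dependence, with unspecified constants. Results up to constants are also available for supports forming a rooted subtree (Soni and Haupt, 2014) and for finite families of normal means (Krishnamurthy, 2016). We know of no earlier exact boundary, even for two levels.

This paper makes three contributions.

- Theorem 2.1 contains Theorem 3.3 of QLX. It moves the cost $\sqrt{\log p}$ from each coefficient to the norm of each important group.
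- Theorem 3.1 gives consistency on any tree without an irrepresentable condition. A set of important covariates competes only with the covariates that are at least as close to the true model.
- Theorem 3.2 shows that the resulting signal condition is the exact minimax boundary on regular trees, with any number of levels.

Section 2 treats GHEnet, and Section 3 presents the new estimator and the main results. Section 4 covers computation, Section 5 gives examples, and Section 6 discusses limitations. Proofs are collected in the Appendix.

### 1.1. Terminologies and notations

A *node* is identified with the set of covariates below it. The root is $\{1,\dots,p\}$, the leaves are the singletons, and each internal node is partitioned by at least two children. The children of a terminal group with several members are its covariates. The parent of $v$ is $v^+$. The depths of the splits are not used, so they may be tied.

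Let $A\neq\emptyset$ be the support of $\beta^0$, let $B$ be its complement, and put $A_v=A\cap v$. A node is *important* if $A_v\ne\emptyset$. An important non-root node $v$ is a *branch* if $A_{v^+}\neq A_v$ or $v^+$ is the root. The sets $A_v$ of different branches are distinct, and nested or disjoint, so there are fewer than $2q$ branches.

Let $S$ be the diagonal matrix with entry $s_k$ for each covariate of $G_k$, and put

$$\Sigma=\mathbf X^T\mathbf X/n+(\mu/n)S^{-1},\qquad \Pi=\mathbf X_A\Sigma_{AA}^{-1}\mathbf X_A^T/n .$$

We assume that $\Sigma_{AA}$ is invertible. Then $0\preceq\Pi\preceq I$. Subscripts denote subvectors and submatrices, and absolute values of vectors and matrices are taken entrywise. All quantities may depend on $n$.

## 2. Hierarchical covariate selection when the scores are fixed weights

In this section $\|\mathbf x_j\|_2^2=n$ and $q,\,p-q\ge2$. Let $B_1$ be the set of unimportant covariates in important terminal groups. Define

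$$Q=\Sigma_{AA}^{-1}S_A^{-1},\qquad \Gamma=S_B\Sigma_{BA}Q,\qquad \mathbf w=\lambda_2\operatorname{sgn}(\beta^0_A)+2\mu\beta^0_A,$$

and let $\mathbf u$ have entries $|\beta_j^0|/\|\beta^0_{G_k}\|_2$ for $j\in A\cap G_k$. Let $d_0$ be the largest of $2$, $|B_1|$ and the sizes of the unimportant terminal groups. Choose $\nu\geq1$ with $\|\mathbf X_{G_k}\|_2\le\nu\sqrt n$ for those groups. Let $C_{\min}$ be the least eigenvalue of $\Sigma_{AA}$.

**Theorem 2.1 (Model selection consistency of GHEnet).** *Suppose that, for a constant $\eta\in(0,1)$,*

$$\big\|\,|\Gamma\mathbf w|+\lambda_1|\Gamma|\mathbf u\,\big\|_\infty\le(1-\eta)\lambda_2,\tag{2.1}$$

*and that*

*(a)* $\displaystyle\max_{j\in A}\frac1{|\beta_j^0|}\Big\{\sigma\sqrt{\frac{\log q}{nC_{\min}}}+\frac{(|Q\mathbf w|+\lambda_1|Q|\mathbf u)_j}{n}\Big\}\to0$;

*(b)* $\sigma\sqrt{n\log d_0}=o(\lambda_2)$ *and* $\sigma\sqrt{n\log(p-q)}=o(\lambda_2+\lambda_1/\nu)$.

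*Then, with probability tending to one, (1.2) has a unique minimizer, and its signs are those of $\beta^0$.*

Since $\|\mathbf u\|_\infty\le1$ and $d_0\le p-q$, GHEIC and conditions (a) and (b) of QLX imply (2.1), (a) and (b), respectively. The converse fails. For $\mathbf X^T\mathbf X=nI$, $\mu=0$ and scores bounded away from zero, suitable $\lambda_1,\lambda_2$ exist as soon as

$$\min_{j\in A}|\beta_j^0|\gg\sigma\sqrt{\log(qd_0)/n},\qquad \min_{k:\,\beta^0_{G_k}\neq0}\|\beta^0_{G_k}\|_2\gg\sigma\sqrt{\log p/n}.$$

Fixed weights cannot, however, pool evidence above the terminal groups.

**Proposition 2.1.** *Let $\mathbf X^T\mathbf X=nI$ and $K\to\infty$. Let $\Theta$ contain two vectors with no important terminal group in common. Suppose that GHEnet, with any nonrandom scores and tuning parameters, is selection consistent uniformly over $\Theta$. Then there is a $k$ such that every $\beta\in\Theta$ with $\beta_{G_k}\ne0$ has $\|\beta_{G_k}\|_2\ge(1-o(1))\sigma\sqrt{2\log K/n}$.*

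A different estimator is therefore needed to use the rest of the tree.

## 3. Hierarchical covariate selection when evidence is pooled along the tree

### 3.1. Construction of branch scores

For a nonempty set $U$ of covariates, let $m_a$ be the number of children of $a$ that meet $U$. Define the *length* and the *entropy* of $U$ by

$$\ell(U)=\sum_a(m_a-1)\lceil\log|a|\rceil,\qquad g(U)=\sum_a\{(m_a-1)\log|a|-\log m_a!\},\tag{3.1}$$

where the sums run over the internal nodes meeting $U$. Both are small when the members of $U$ are close in the tree. They refine the tree code lengths of Huang, Zhang and Metaxas (2011).

**Lemma 3.1.** *(i) The length is monotone, and $\ell(U\cup W)\le\ell(U)+\ell(W)$ if $U\cap W\neq\emptyset$. Also $|U|-1\le\ell(U)$ and*
$$0\le g(U)\le\ell(U)\le g(U)+|U|(1+\log|U|).$$

*(ii) Let $U\subseteq u$, where the node $u$ is disjoint from $W\ne\emptyset$. Let $a$ be the smallest node that contains $u$ and meets $W$. Then*
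$$\ell(W\cup U)=\ell(W)+\ell(U)+\lceil\log|a|\rceil,\qquad g(W\cup U)\le g(W)+g(U)+\log|a|.$$

*(iii) For $0<\alpha\le1$ and every node $v$,*
$$\sum_{\emptyset\neq U\subseteq v}e^{-g(U)-\alpha\ell(U)}(\alpha/8)^{|U|-1}\le2|v|.$$

Let $N_A(x)$ be the number of covariates lying in an important node of size at most $x$. As a tuning parameter meant to bound $N_A$, choose a nondecreasing function $N$ on the sizes of the internal nodes, with $x\le N(x)\le\bar qx$ for some $\bar q$. The choice $N(x)=\min(p,\bar qx)$ bounds $N_A$ whenever $\bar q\ge q$. Write $N_v=N(|v^+|)$ and $N_*=\min_vN_v$.

Fix $\alpha\in(0,1]$ and put $c=2\log(8/\alpha)$. The *branch score* of a nonempty set $U\subseteq v$ is

$$T_v(U)=1+(1+\alpha)\log N_v+g(U)+\alpha\ell(U)+c|U|.\tag{3.2}$$

### 3.2. Branch-thresholded ridge

Let $L$ be a positive integer.

**Definition 3.1 (Branch thresholding).** Given $\mathbf z\in\mathbb R^p$ and $\tau>0$, a non-root node $v$ *passes* if it has a *witness*, that is, a nonempty $U\subseteq v$ with $\ell(U)\le L$ and $\|\mathbf z_U\|_2^2\ge\tau^2T_v(U)$. The set $\mathcal A_\tau(\mathbf z)$ consists of those $j$ for which every non-root node containing $j$ passes.

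The rule is top-down, like the hierarchical tests of Meinshausen (2008). We use the following Hierarchical Restricted Eigenvalue condition, a relative of the hierarchical isometry property of Roth et al. (2020).

**HRE.** The eigenvalues of $\Sigma_{UU}$ lie in $[\phi_-,\phi_+]\subset(0,\infty)$ whenever $\ell(U)\le C_1L$. Here $\kappa=\phi_+/\phi_-$ and $C_1=36(5+2c)\kappa^2\alpha^{-3}$.

Set

$$\sigma_n=\frac{\sigma}{\sqrt{n\phi_-}},\qquad\theta=\frac1{(1+\alpha)\kappa},\qquad\tau=(1+\alpha)^3\sqrt{2\kappa}\,\sigma_n,$$

$$\tau_t=\max\Big\{\tau,\ \Big(1-\frac{\alpha\theta}2\Big)^t\frac{\|\mathbf y\|_2}{\sqrt{n\phi_-}}\Big\}.$$

Starting from $\tilde\beta^0=0$, iterate

$$\mathbf z^t=\tilde\beta^t+\frac{\mathbf X^T\mathbf y/n-\Sigma\tilde\beta^t}{\phi_+},\qquad A^t=\mathcal A_{\tau_t}(\mathbf z^t),\qquad\tilde\beta^{t+1}_j=z^t_j\,1\{j\in A^t\}.\tag{3.3}$$

Let $t_0$ be the first $t$ with $\tau_t=\tau$, and let $\hat A=A^t$ for $t=t_0+\lceil\log(C_1L)/(\alpha\theta)\rceil$. The *branch-thresholded ridge (BTR)* estimator is

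$$\hat\beta=\operatorname{argmin}\{\|\mathbf y-\mathbf X\beta\|_2^2+\mu\beta^TS^{-1}\beta:\ \operatorname{supp}\beta\subseteq\hat A\}.\tag{3.4}$$

The geometrically decreasing thresholds are taken from Ndaoud (2020). The analysis by contraction toward an oracle estimator follows that paper and Liu et al. (2025).

### 3.3. Theoretical results

#### 3.3.1. Hierarchical grouping property

Let $\mu>0$. The argument of QLX applies to (3.4): we have $\mu\hat\beta_{\hat A}=S_{\hat A}\mathbf X_{\hat A}^T(\mathbf y-\mathbf X\hat\beta)$ and $\|\mathbf y-\mathbf X\hat\beta\|_2\le\|\mathbf y\|_2$. Hence any two equally long lists $I,J$ of selected covariates satisfy

$$\|\hat\beta_I-\hat\beta_J\|_2\le\frac{\|\mathbf y\|_2}{\mu}\|\mathbf X_IS_I-\mathbf X_JS_J\|_2 .$$

So the inequalities in Theorems 2.2 and 3.2 of QLX hold for BTR.

#### 3.3.2. Model selection consistency

Let $\bar\beta_A=\Sigma_{AA}^{-1}\mathbf X_A^T\mathbf X_A\beta_A^0/n$ and $\bar\beta_B=0$. This is the mean of the ridge fit on the true model. Put

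$$\Lambda_v=\log N_v+g(A_v).$$

**Theorem 3.1 (Model selection consistency).** *For each $\zeta>0$ there are $\alpha\in(0,1]$ and $N_0$, depending only on $\zeta$, for which the following holds on every tree. Assume HRE and that*

*(a) for some numbers $R_v\ge1$, every branch $v$ satisfies*
$$\|\bar\beta_v\|_2\ge(1+\zeta)\,\sigma_n\Big\{\kappa^{3/2}\sqrt{2\Lambda_v}+\sqrt{2\log R_v}\Big\};$$

*(b) $N\ge N_A$, $N_*\ge N_0$ and $L\ge\ell(A)+\lceil\log p\rceil+q\log\bar q$;*

*(c) $\operatorname{sgn}\bar\beta=\operatorname{sgn}\beta^0$ and $\|\Sigma_{BA}(\beta_A^0-\bar\beta_A)\|_\infty\le\alpha\sigma\sqrt{\phi_+/n}$.*

*Then the BTR estimator satisfies*
$$P(\operatorname{sgn}\hat\beta\ne\operatorname{sgn}\beta^0)\le N_*^{-\alpha}+\sum_{\text{branches }v}R_v^{-1}N_v^{-\alpha}.$$
*For $R_v=q$ the right side is at most $3N_*^{-\alpha}$.*

Condition (c) only limits the ridge bias. It holds for all small $\mu$, and $\bar\beta=\beta^0$ when $\mu=0$. If $N\le p$, then $\Lambda_v\le|A_v|\log p$. Thus (a) with $R_v=q$ follows from the unstructured requirement that each coefficient exceed $(1+\zeta)\sigma_n(\kappa^{3/2}\sqrt{2\log p}+\sqrt{2\log q})$. It is much weaker when the important covariates cluster.

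HRE allows $p\gg n$. By Lemma 3.1 with $\alpha=1$, at most $2p(8e^2)^t$ sets have length at most $t$, and each has at most $t+1$ members. The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $\mu=0$ and independent Gaussian rows whose covariance has eigenvalues bounded away from $0$ and $\infty$. A union bound then gives HRE with probability tending to one when $n/L$ exceeds a constant. For identity covariance and $n/L\to\infty$, one can take $\phi_\pm\to1$.

#### 3.3.3. The exact selection boundary

Call the tree *regular* if its leaves are at level $H$ and each node at level $h-1$ has $d_h\ge2$ children. The root is at level $0$, and $H$ may grow with $n$. Take numbers $b_1,\dots,b_H>0$ and integers $1=r_0\le r_1\le\dots\le r_H$ with $r_h\le r_{h-1}d_h$.

Let $\Theta$ be the class of nonzero $\beta$ that have, for every $h\geq 1$, at most $r_h$ important nodes at level $h$, each with $\|\beta_v\|_2\ge b_h\sigma/\sqrt n$. For $v$ at level $h$, use

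$$N_v=r_{h-1}|v^+|,\qquad \bar q=r_{H-1},\qquad L=\Big\lceil2\sum_{h=1}^Hr_h\log d_h+r_H\log r_{H-1}\Big\rceil .$$

Define the *margin* of the class by

$$\varrho=\inf_{\beta\in\Theta}\ \min_{1\le h\le H}\ \min_{v\text{ important at level }h}\ \frac{\sqrt n\,\|\beta_v\|_2/\sigma}{\sqrt{2\Lambda_v}+\sqrt{2\log r_h}},\tag{3.5}$$

where $\Lambda_v$ is computed from the support of $\beta$.

**Theorem 3.2 (Exact boundary).** *Let $\mu=0$ and $r_{H-1}d_H\to\infty$. Suppose that, for each fixed $C$, the eigenvalues of $\Sigma_{UU}$ tend to one uniformly over $\ell(U)\le CL$.*

*(i) If $\liminf\varrho>1$, then BTR, with a small fixed $\alpha$ and suitable $\phi_\pm\to1$, satisfies*
$$\inf_{\beta\in\Theta}P_\beta(\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta)\to1.$$

*(ii) If $\limsup\varrho<1$, then, with the supremum taken over all selection methods,*
$$\sup_{\tilde A}\ \inf_{\beta\in\Theta}P_\beta(\tilde A=\operatorname{supp}\beta)\to0.$$

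For $H=1$ this is the known boundary $b_1\sim\sqrt{2\log p}+\sqrt{2\log r_1}$.

## 4. Computational algorithm

Only the evaluation of $\mathcal A_\tau(\mathbf z)$ needs explanation. For $0\le l\le L$, let $F_v(l)$ be the maximum of $\|\mathbf z_U\|_2^2-\tau^2\{g(U)+\alpha\ell(U)+c|U|\}$ over nonempty $U\subseteq v$ with $\ell(U)=l$. An empty maximum is $-\infty$. Because (3.1) is additive over nodes, $F_v$ can be computed from the leaves upward.

**Algorithm A (Branch thresholding)**

Step 1: At leaf $j$, set $F_{\{j\}}(0)=z_j^2-c\tau^2$.

Step 2: At an internal node $a$, let $F_a(m,l)$ be the largest value of $\sum_{i=1}^mF_{u_i}(l_i)$ over $m\le L+1$ distinct children $u_i$ with $\sum_i l_i=l$. Compute it by adding one child at a time. With $l_a=\lceil\log|a|\rceil$, set
$$F_a(l)=\max_m\big[F_a(m,l-(m-1)l_a)-\tau^2\{(m-1)(\log|a|+\alpha l_a)-\log m!\}\big].$$

Step 3: Pass $v$ if $\max_lF_v(l)\ge\tau^2\{1+(1+\alpha)\log N_v\}$, and read off $\mathcal A_\tau(\mathbf z)$ from the root down.

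There are fewer than $2p$ nodes, so one iteration of (3.3) costs $O(np+pL^3)$ operations. The number of iterations is $O(\kappa\alpha^{-1}\log\{C_1L(1+\|\mathbf y\|_2/\sigma)\})$.

## 5. Examples

Throughout this section $\mu=0$.

### 5.1. Example 1

Take $K$ groups of size $d$, with at most $r$ important groups and at most $q\ge2$ important covariates. This is the double sparse model of Cai, Zhang and Zhou (2022). The margin (3.5) becomes

$$\varrho=\min\left\{\frac{b_2}{\sqrt{2\log(rd)}+\sqrt{2\log q}},\ \min_{1\le m\le\min(d,q)}\frac{\max(b_1,\sqrt m\,b_2)}{\sqrt{2\log(Kd^m/m!)}+\sqrt{2\log r}}\right\},$$

and the selection boundary in the $(b_1,b_2)$ plane is $\varrho=1$. In particular, $b_2\ge5\sqrt{\log(rd)}$ and $b_1\ge5\sqrt{\log K}$ together give $\varrho\ge5/(3\sqrt2)>1$.

Liu et al. (2025) require, with large constants,
$$b_2^2\gtrsim\log(rd)+(r/q)\log K\quad\text{and}\quad b_1^2\gtrsim\log K+(q/r)\log(rd).$$
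Theorem 3.2 therefore removes the second term of each condition, besides finding the constants. This does not contradict their lower bounds, which treat the two conditions one at a time.

### 5.2. Example 2

Take a complete binary tree whose terminal groups are single covariates, and let $\mathbf X^T\mathbf X=nI$. Let $\beta^0$ equal $b\sigma/\sqrt n$ on one unknown node of size $q\in[\log p,2\log p)$ and zero elsewhere. Use $N(x)=\max(x,q)$.

A node $v\subseteq A$ has $g(v)=\sum_{a\subseteq v,\,|a|\geq2}\log(|a|/2)\le|v|\log2$. Hence $\Lambda_v\le\log q+|v|\log2$ for the branches inside $A$, and $\Lambda_v\le2q$ for the remaining branch. By Theorem 3.1, BTR is consistent for $b=3\sqrt{\log\log p}$. By Proposition 2.1, the estimator (1.2) needs $b\ge(1-o(1))\sqrt{2\log p}$, whatever fixed scores it uses.

### 5.3. Example 3

Let $\Sigma$ be the identity, except that one unimportant covariate has correlation $1/(2\sqrt q)$ with each important covariate. All eigenvalues lie in $[1/2,3/2]$, so HRE holds. With equal scores and positive coefficients, $\|\Gamma\mathbf w\|_\infty/\lambda_2=\sqrt q/2$, so GHEIC fails for $q\ge4$.

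## 6. Concluding remarks

A covariate tree lowers the signal needed for model selection, and on regular trees (3.5) measures the gain exactly.

The results have four limitations. First, HRE and GHEIC are not nested. It is Theorem 2.1, not Theorem 3.1, that covers every design allowed by QLX. Second, for two levels HRE can involve more submatrices than the isometry condition of Liu et al. (2025). For Gaussian designs it holds when $n\gtrsim r\log K+q\log(rd)$. Third, the tuning uses $\sigma$, $\phi_\pm$ and upper bounds on the sparsity, and we have not studied adaptation to them. Finally, we do not claim that the constant in Theorem 3.1 is optimal for irregular trees or when $\kappa$ stays away from one.

## Appendix

### A.1. Proof of Theorem 2.1

We use a primal-dual construction, as in Wainwright (2009) and QLX. The treatment of unimportant groups follows the soft-thresholded certificate of Cai, Zhang and Zhou (2022).

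On the box $\{\beta_A:|\beta_j-\beta_j^0|\le\eta|\beta_j^0|/4\text{ for all }j\}$, define $Z_j(\beta)=\beta_j/\|\beta_{G_k\cap A}\|_2$ for $j\in G_k\cap A$. Then $|Z|\le\frac{4+\eta}{4-\eta}\mathbf u$. In the box, the stationarity equations of (1.2) restricted to $A$ read

$$\beta_A=\beta_A^0+\Sigma_{AA}^{-1}\mathbf X_A^T\varepsilon/n-Q\{\mathbf w+\lambda_1Z(\beta)\}/(2n).$$

Each entry of the noise term has variance at most $\sigma^2/(nC_{\min})$. By (a), with probability tending to one the right side maps the box continuously into itself. Brouwer's theorem then gives a solution $\check\beta_A$, which has the correct signs. Put $\check\beta_B=0$. Then

$$\mathbf h:=2S_B\mathbf X_B^T(\mathbf y-\mathbf X\check\beta)=\Gamma\{\mathbf w+\lambda_1Z(\check\beta)\}+\xi,\qquad\xi=2S_B\mathbf X_B^T(I-\Pi)\varepsilon .$$

By (2.1), the entries of the first term are at most $\frac{4+\eta}{4-\eta}(1-\eta)\lambda_2\le(1-\eta/2)\lambda_2$ in absolute value. Each $\xi_j$ has variance at most $4\sigma^2n$.

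Let $t=\eta\lambda_2/4$. By (b), $\|\xi_{B_1}\|_\infty\le t$ with probability tending to one. For an unimportant group, let $f_k$ be the Euclidean distance from $\xi_{G_k}$ to $[-t,t]^{|G_k|}$. We claim that $P(\max_kf_k\le\lambda_1)\to1$. By passing to subsequences, it suffices to treat two cases.

If $\lambda_2\ge\lambda_1/\nu$, then (b) gives $P(\|\xi\|_\infty\le t)\to1$, and all $f_k$ vanish on that event. If $\lambda_2<\lambda_1/\nu$, we use
$$Ef_k^2\le4\sigma^2n\,d_0\,e^{-t^2/(8\sigma^2n)}\le4\sigma^2n,$$
which holds for large $n$. Since $f_k$ is $2\nu\sqrt n$-Lipschitz in $\varepsilon$, Gaussian concentration gives $\max_kf_k=O_p(\nu\sigma\sqrt{n\log(p-q)})=o_p(\lambda_1)$. This proves the claim.

Thus $\mathbf h=\lambda_1Z_B+\lambda_2W_B$, where $Z_{B_1}=0$, $\|Z_{G_k}\|_2\le1$ on unimportant groups, and $\|W_B\|_\infty<1$. These are the remaining optimality conditions, so $\check\beta$ is a minimizer. The strict inequality forces every minimizer to vanish on $B$, and $\Sigma_{AA}\succ0$ gives uniqueness. ∎

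### A.2. Proof of Proposition 2.1

The objective separates over groups. The estimate of $\beta_{G_k}$ is a function of $\mathbf X_{G_k}^T\mathbf y/(\sigma\sqrt n)\sim N(\sqrt n\beta_{G_k}/\sigma,I)$, and these vectors are independent. Let $\pi_k$ be the probability of selecting $G_k$ when $\beta_{G_k}=0$.

Consistency at the two given vectors implies $\prod_k(1-\pi_k)\to1$. So $\pi_k\le1/K$ for some $k$ when $n$ is large. By the Neyman–Pearson lemma, this group is selected under $\beta$ with probability at most $\Phi\{\sqrt n\|\beta_{G_k}\|_2/\sigma-\Phi^{-1}(1-1/K)\}$, where $\Phi$ is the standard normal distribution function. Since $\Phi^{-1}(1-1/K)\sim\sqrt{2\log K}$, the claim follows. ∎

### A.3. Proof of Lemma 3.1

(i) Let $k_i(U)$ be the number of maximal nodes of size at most $e^i$ that meet $U$. Then $k_i(U)-1=\sum_{|a|>e^i}(m_a-1)$, and so $\ell(U)=\sum_{i\ge0}\{k_i(U)-1\}$. This gives monotonicity and subadditivity. The other bounds follow from $\sum_a(m_a-1)=|U|-1$ and $\log m_a!\le(m_a-1)\log\min(|a|,|U|)$.

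(ii) Adding $U$ to $W$ increases $m_a$ by one. Inside the child of $a$ that contains $u$, the counts are those of $U$. All other counts are those of $W$. Both claims follow from (3.1).

(iii) Call the sum $Y_v$. We show by induction that $Y_v\le2|v|-|v|^{1-\alpha}$. For a leaf, $Y_v=1$. For an internal node $v$ of size $x$, summing over nonempty sets $M$ of children gives

$$Y_v\le\sum_M|M|!\,\Big(\frac{\alpha}{8x^{1+\alpha}}\Big)^{|M|-1}\prod_{u\in M}Y_u .$$

Put $\pi_u=|u|/x$ and $\chi=1-\sum_u\pi_u^2$. Since $\pi^{-\alpha}\ge1+\alpha(1-\pi)$, the terms with $|M|=1$ total at most $2x-x^{1-\alpha}(1+\alpha\chi)$.

For $m\ge2$, the sum $m!\sum_{|M|=m}\prod_{u\in M}\pi_u$ is the probability that $m$ independent draws from $\pi$ are distinct, so it is at most $\chi$. Using $Y_u\le2x\pi_u$, the remaining terms total at most
$$2x\chi\sum_{m\ge2}(\alpha x^{-\alpha}/4)^{m-1}\le\alpha\chi x^{1-\alpha}.$$
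Adding the two bounds completes the induction. ∎

### A.4. Proof of Theorem 3.1

Choose $\alpha$ so small that
$$(1+\alpha)^4\{(1+\zeta)^{-1}+2\sqrt\alpha\}\le1-\sqrt\alpha,$$
and let $\log N_0=(c+2)/(2\alpha)$. Put
$$C_0=5+2c,\qquad\gamma=1-\alpha\theta,\qquad D=\frac{2\sqrt{C_0}}{\alpha\theta},\qquad L_1=\frac{C_1L}2 .$$
Then $L_1\ge L+(D^2+C_0)L/\alpha$ and $1-1/\kappa\le(1-\theta)\gamma$. By (b), $N_*\ge q$. All norms below are Euclidean.

Define the oracle estimator by $\beta^\star_A=\Sigma_{AA}^{-1}\mathbf X_A^T\mathbf y/n$ and $\beta_B^\star=0$. Let $\mathbf z^\star=\beta^\star+(\mathbf X^T\mathbf y/n-\Sigma\beta^\star)/\phi_+$, so that $\mathbf z^\star_A=\beta_A^\star$. A *boundary node* is an unimportant node with an important parent. The boundary nodes partition $B$.

*Step 1: noise on the boundary nodes.* Let $E_1$ be the event that
$$\|\mathbf z_U^\star\|\le\theta\tau\sqrt{T_v(U)}$$
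for all boundary nodes $v$ and all nonempty $U\subseteq v$ with $\ell(U)\le L_1$.

The mean of $\mathbf z^\star_U$ is $\Sigma_{UA}(\beta_A^0-\bar\beta_A)/\phi_+$. By (c) and $|U|\le T_v(U)$, its norm is at most $\alpha\sigma\sqrt{T_v(U)/(n\phi_+)}$. The centered part is $\mathbf X_U^T(I-\Pi)\varepsilon/(n\phi_+)$. By HRE it equals $\sigma\xi/\sqrt{n\phi_+}$, where $\xi$ is Gaussian with covariance $\preceq I$.

Since $\theta\tau=\sqrt2(1+\alpha)^2\sigma/\sqrt{n\phi_+}$, a violation requires $\|\xi\|^2>2(1+\alpha)T_v(U)$. We have
$$Ee^{\|\xi\|^2/(2+2\alpha)}\le(1+1/\alpha)^{|U|/2}\le(8/\alpha)^{|U|}.$$
So a violation has probability at most $N_v^{-1-\alpha}e^{-g(U)-\alpha\ell(U)}(\alpha/8)^{|U|}$. Lemma 3.1(iii) now gives
$$P(E_1^c)\le\frac\alpha4\sum_{j\in B}N_{v(j)}^{-1-\alpha},$$
where $v(j)$ is the boundary node containing $j$.

Order $B$ by increasing $|v(j)^+|$. The $i$th covariate has $N_{v(j)}\ge N_A(|v(j)^+|)\ge i$. Hence
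$$P(E_1^c)\le\frac\alpha4\int_0^\infty\max(x,N_*)^{-1-\alpha}dx\le N_*^{-\alpha}.$$

*Step 2: signal on the important nodes.* Let $E_2$ be the event that $\operatorname{sgn}\beta^\star=\operatorname{sgn}\beta^0$ and
$$\theta\|\mathbf z^\star_{A_v}\|\ge\tau\sqrt{T_v(A_v)}$$
for all important non-root nodes $v$. Each such node lies in a branch with the same set $A_v$, and $N$ is nondecreasing. It is therefore enough to consider branches. In particular, each singleton in $A$ is the set $A_v$ of a branch.

For a branch $v$, put $x_v=\|\bar\beta_v\|/\sigma_n$ and $k=|A_v|$. Applying (a) to $v$ and to each member of $A_v$ gives $x_v^2\ge2\kappa^3\max(\Lambda_v,k\log N_*)$. By Lemma 3.1(i) and $k\le N_*$,
$$T_v(A_v)-\Lambda_v\le\alpha\Lambda_v+\alpha k\log N_*+(c+2)k\le2\alpha x_v^2/\kappa^3 .$$
Using (a) again and the choice of $\alpha$,
$$\frac{\tau\sqrt{T_v(A_v)}}{\theta\sigma_n}\le(1+\alpha)^4\big\{\kappa^{3/2}\sqrt{2\Lambda_v}+2\sqrt\alpha\,x_v\big\}\le x_v-\sqrt\alpha\,x_v-\sqrt{2\log R_v}.$$

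The inner product of $\beta_v^\star/\sigma_n$ with $\bar\beta_v/\|\bar\beta_v\|$ is normal with mean $x_v$ and variance at most one. It falls below the left side with probability at most $R_v^{-1}e^{-\alpha x_v^2/2}\le R_v^{-1}N_v^{-\alpha}$. If this happens for no branch, then $E_2$ holds, with the signs supplied by the branches having $k=1$. Thus $P(E_2^c)\le\sum_vR_v^{-1}N_v^{-\alpha}$.

It remains to show that $\hat A=A$ on $E_1\cap E_2$, since then $\hat\beta=\beta^\star$. The rest of the proof is deterministic.

*Step 3: two bounds on the scores.* Any witness satisfies
$$T_u(U)\le1+2\log(\bar qp)+2L+c(L+1)\le C_0L.\tag{A.1}$$
Next take disjoint important non-root nodes $v_i$. Adding the sets $A_{v_i}$ one at a time in Lemma 3.1(ii), and using monotonicity, gives $\sum_i\{\log|v_i^+|+\ell(A_{v_i})\}\le\ell(A)+\log p$. Since $q\le L$, condition (b) yields
$$\sum_iT_{v_i}(A_{v_i})\le2L+(1+c)q\le C_0L.\tag{A.2}$$

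*Step 4: control of the iterates.* Put $\Delta_t=\|\tilde\beta^t-\beta^\star\|$. We prove by induction that
$$\ell(A\cup\operatorname{supp}\tilde\beta^t)\le L_1,\qquad\Delta_t\le D\tau_t\sqrt L.\tag{A.3}$$
For $t=0$ this follows from $n\phi_-\|\beta^\star\|^2\le n\beta^{\star T}\Sigma\beta^\star=\mathbf y^T\Pi\mathbf y\le\|\mathbf y\|^2$.

Assume (A.3) at time $t$. Write $\mathbf z=\mathbf z^t=\mathbf z^\star+\mathbf e$, where $\mathbf e=(I-\Sigma/\phi_+)(\tilde\beta^t-\beta^\star)$. If $V\supseteq A$ and $\ell(V)\le L_1$, then $V\cup\operatorname{supp}\tilde\beta^t$ has length at most $2L_1$. So HRE gives
$$\|\mathbf e_V\|\le(1-\theta)\gamma\Delta_t.\tag{A.4}$$

We cover the false selections by witnesses. Start with $W=\emptyset$ and $w=0$. While there is a $j\in A^t\setminus(A\cup W)$, let $u$ be the largest node that contains $j$ and is disjoint from $A\cup W$. This node passes, because $j\in A^t$. Add one of its witnesses $U$ to $W$, and add $T_u(U)$ to $w$. The set $W$ grows strictly, so the process stops. At every stage,
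$$\|\mathbf z_W\|^2\ge\tau_t^2w,\qquad\ell(A\cup W)\le L+w/\alpha,\qquad\sum_vT_v(W\cap v)\le w,\tag{A.5}$$
where the sum runs over the boundary nodes meeting $W$.

The first inequality holds because the witnesses are disjoint. The second follows from Lemma 3.1(ii) with $a=u^+$. For the third, let $v$ be the boundary node containing $j$. If $v$ does not yet meet $W$, then $u=v$ and the sum grows by $T_u(U)$. Otherwise $u^+\subseteq v$ meets $W$. In that case Lemma 3.1(ii) and $N_u\ge|u^+|$ show that $T_v(W\cap v)$ grows by at most $T_u(U)$.

Suppose that $w\le(D^2+C_0)L$ at some stage. Then $\ell(A\cup W)\le L_1$, and $E_1$ with (A.5) gives $\|\mathbf z_W^\star\|\le\theta\tau\sqrt w\le\theta\|\mathbf z_W\|$. Therefore
$$\tau_t\sqrt w\le\|\mathbf z_W\|\le\frac{\|\mathbf e_W\|}{1-\theta}\le\gamma\Delta_t,\tag{A.6}$$
and in fact $w\le D^2L$. By (A.1), each step adds at most $C_0L$ to $w$. Hence $w\le D^2L$ throughout. The final set $W$ contains $A^t\setminus A$, satisfies (A.6), and has $\ell(A\cup W)\le L_1$. This proves the first part of (A.3) at time $t+1$.

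The missed set $A\setminus A^t$ is the disjoint union of the sets $A_v$ over the maximal important non-root nodes that fail. Since $\ell(A_v)\le L$, each of these nodes satisfies
$$\|\mathbf z_{A_v}\|^2<\tau_t^2T_v(A_v).\tag{A.7}$$
The vector $\tilde\beta^{t+1}-\beta^\star$ equals $\mathbf z$ on $A^t\setminus A$, equals $\mathbf e$ on $A\cap A^t$, and equals $\mathbf e-\mathbf z$ on $A\setminus A^t$. By (A.2), (A.4), (A.6) and (A.7),
$$\Delta_{t+1}\le\frac{\|\mathbf e_{A\cup W}\|}{1-\theta}+\|\mathbf z_{A\setminus A^t}\|\le\gamma\Delta_t+\tau_t\sqrt{C_0L}\le\Big(1-\frac{\alpha\theta}2\Big)D\tau_t\sqrt L .$$
The right side is at most $D\tau_{t+1}\sqrt L$, which completes the induction.

*Step 5: exact selection.* Let $t\ge t_0$. For the nodes in (A.7), $E_2$ gives $\|\mathbf z_{A_v}\|\le\theta\|\mathbf z^\star_{A_v}\|$, and so $\|\mathbf z^\star_{A_v}\|\le\|\mathbf e_{A_v}\|/(1-\theta)$. Together with (A.6) and (A.4),
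$$\Delta_{t+1}^2\le\|\mathbf z_W\|^2+\|\mathbf e_{A\cap A^t}\|^2+\|\mathbf z^\star_{A\setminus A^t}\|^2\le\gamma^2\Delta_t^2 .$$
If $A^t\ne A$, the middle expression is at least $\tau^2$, by (A.5), $E_2$ and $T_v\ge1$. At the stopping time, however,
$$\Delta_t\le\gamma^{t-t_0}D\tau\sqrt L\le\frac{D\tau\sqrt L}{C_1L}<\tau .$$
Hence $\hat A=A$. ∎

### A.5. Proof of Theorem 3.2

Write $d(a)$ for the number of children of $a$. For a nonempty $U\subseteq v$, telescoping over the internal nodes $a\subseteq v$ that meet $U$ gives
$$\log|v|+\sum_a(m_a-1)\log|a|=\sum_am_a\log d(a).\tag{A.8}$$

(i) Apply (A.8) at the root, and use $\lceil\log x\rceil\le2\log x$ for integers $x\ge2$. This shows that $\ell(A)+\lceil\log p\rceil\le2\sum_hr_h\log d_h$ on $\Theta$. The function $N$ bounds $N_A$, and it is nondecreasing because $r_h\le r_{h-1}d_h$. Also $N_*=r_{H-1}d_H\to\infty$. So condition (b) of Theorem 3.1 holds for large $n$, and (c) is trivial.

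Choose $\zeta>0$ with $1+\zeta<\liminf\varrho$. Since $\phi_\pm\to1$, condition (a) holds for large $n$ with $R_v=r_h$ at level $h$. At that level, $N_v\ge\max(N_*,2^{H-h+1})$. The error probability is therefore at most
$$N_*^{-\alpha}+\sum_{i\ge1}\max(N_*,2^i)^{-\alpha}\to0 .$$

(ii) *Step 1: a weak node.* There is a constant $\zeta\in(0,1/2)$ such that, for all large $n$, some $\beta\in\Theta$ has a node $v$ whose ratio in (3.5) is at most $1-\zeta$. Take $v$ to be a leaf if possible. Let $h$ be its level, and put $k=|A_v|$ and $\Lambda=\Lambda_v$. Then $\Lambda\ge\log N_*\to\infty$ and $\Lambda\ge\log r_h$.

We claim that $k=o(\Lambda)$. This is clear if $v$ is a leaf. Otherwise every important leaf has ratio above $1-\zeta$, so
$$2k(1-\zeta)^2\log N_*\le n\|\beta_v\|_2^2/\sigma^2\le8(1-\zeta)^2\Lambda,$$
which proves the claim. Enlarging $\beta_v$ by a scalar factor keeps $\beta$ in $\Theta$. We may therefore assume that
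$$x:=\sqrt n\|\beta_v\|_2/\sigma=(1-\zeta)\big(\sqrt{2\Lambda}+\sqrt{2\log r_h}\big).$$

A *copy* of $\beta_v$ is its image under a tree isomorphism from $v$ onto a node at level $h$. At each important internal node $a\subseteq v$, we may choose freely which $m_a$ children are occupied. So every node at level $h$ carries $Y=\prod_a\binom{d(a)}{m_a}$ copies with distinct supports, which we now fix. From $\binom dm\ge(d/m)^m\ge d^me^{1-m}/m!$ and (A.8),
$$Y\ge|v|\,e^{g(A_v)-k}.$$

*Step 2: a finite subfamily.* We choose a base vector, a number $m$, and $J$ nodes at level $h$, called *sites*, on which the base vector vanishes.

Suppose first that $r_h\ge8k$, and let $m=\lfloor r_h/(8k)\rfloor$. For $i=1,\dots,h-1$, choose $r_i$ nodes among the children of those chosen at level $i-1$, starting from the root. In $\lceil r_{h-1}/2\rceil$ of the nodes chosen at level $h-1$, place one coefficient equal to $\sigma\max_ib_i/\sqrt n$. This is the base vector. The sites are the unoccupied children of those nodes, so $J\ge r_{h-1}d_h/4\ge2m$. After $m$ copies are added, each level $i\ge h$ has at most $\lceil r_{h-1}/2\rceil+mk\le r_h\le r_i$ important nodes.

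Suppose next that $r_h<8k$, and let $m=1$. The base vector is $\beta$ with $\beta_v$ set to zero. The sites are $v$ and its unimportant siblings, so $J\ge\max(1,d_h-r_h+1)\ge d_h/r_h$. Placing a copy at a site reproduces the counts and norms of $\beta$ at every level.

Let $\Omega_i$ consist of the base vector plus one of the fixed copies at each of exactly $i$ sites. In both cases $\Omega_m\subseteq\Theta$, its members have distinct supports, and
$$\frac{r_h}{16k}\le m\le r_h,\qquad J-m+1\ge\frac{r_{h-1}d_h}{64k^2}.$$
Put $M=(J-m+1)Y$. Since $N_v=r_{h-1}d_h|v|$ and $k=o(\Lambda)$,
$$\frac{|\Omega_{m-1}|}{|\Omega_m|}=\frac mM,\qquad\log M\ge(1-o(1))\Lambda.\tag{A.9}$$

*Step 3: one copy is nearly invisible.* Fix $\omega\in\Omega_m$, with copies $\vartheta_1,\dots,\vartheta_m$. Under $P_\omega$,
$$\log\frac{dP_\omega}{dP_{\omega-\vartheta_i}}=\frac{\|\mathbf X\vartheta_i\|_2^2}{2\sigma^2}-\psi_i,\qquad\psi_i=-\varepsilon^T\mathbf X\vartheta_i/\sigma^2 .$$
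The copies have disjoint supports, whose union has length at most $L$. So the first term is at most $\phi_+x^2/2$, and the covariance of $\psi$ lies between $\phi_-x^2I$ and $\phi_+x^2I$.

In distribution, then, $\psi=\sqrt{\phi_-}\,x\xi+\psi'$. Here $\xi\sim N(0,I_m)$, and $\psi'$ is an independent centered Gaussian vector with variances $o(x^2)$. Uniformly in $m\geq1$ we have $\max_i\xi_i\ge\sqrt{2\log m}-O_p(1)$. Evaluating $\psi$ at the index that maximizes $\xi$, and using $x^2\le8\Lambda$ and $\log m\le\Lambda$, gives
$$\max_i\psi_i\ge x\sqrt{2\log m}-o_p(\Lambda).$$
Thus, with $P_\omega$-probability tending to one uniformly in $\omega$, one of the $m$ log-likelihood ratios is at most
$$t=x^2/2-x\sqrt{2\log m}+\zeta\Lambda .$$

*Step 4: change of measure.* We argue as in the channel coding converse of Polyanskiy, Poor and Verdú (2010). For any method $\tilde A$, the events $E_\omega=\{\tilde A=\operatorname{supp}\omega\}$, $\omega\in\Omega_m$, are disjoint. By Step 3,
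$$P_\omega(E_\omega)\le o(1)+e^t\sum_{i=1}^mP_{\omega-\vartheta_i}(E_\omega).$$
When the last sum is added over $\omega$, each member of $\Omega_{m-1}$ contributes at most one. Hence the average success probability over $\Omega_m$ is at most $o(1)+e^tm/M$.

Since $\zeta<1/2$ and $\Lambda\ge\log r_h$, we have $x\ge\sqrt{2\log m}$. Since $\log(r_h/m)=o(\Lambda)$, we also have $x-\sqrt{2\log m}\le(1-\zeta+o(1))\sqrt{2\Lambda}$. By (A.9),
$$\log\frac{e^tm}M=\frac{(x-\sqrt{2\log m})^2}2+\zeta\Lambda-\log M\le\{-\zeta(1-\zeta)+o(1)\}\Lambda\to-\infty .$$
The bound does not depend on $\tilde A$, which proves (ii). ∎
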